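```latex
\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=27truemm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\JS}{\hat{\theta}_{\mathrm{JS}}}
\newcommand{\St}{\mathrm{S}}
\newcommand{\ep}{\varepsilon}

\title{Only Stein's prior dominates the James--Stein estimator\\ infinitely often}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Bayes estimator of a $p$-variate normal mean under Stein's prior
$\|\theta\|^{2-p}$ dominates the James--Stein estimator at every sample size and in every
dimension $p\geq3$. We prove the converse. A prior that dominates the James--Stein estimator
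at infinitely many sample sizes is Stein's prior; no symmetry, smoothness or absolute
continuity is assumed. Among hierarchical normal priors, domination in infinitely many
dimensions leads to the same conclusion. It follows that no fixed prior dominates the
positive-part estimator at infinitely many sample sizes. No finite set of sample sizes and
dimensions suffices for uniqueness: on any such set, an explicit prior gives an admissible
estimator that dominates the James--Stein estimator and is strictly better at the origin.

\medskip\noindent
\textbf{MSC subject classifications:} Primary 62C20; secondary 62C10, 62C15.\\
\textbf{Keywords:} James--Stein estimator, Stein's prior, admissibility.
\end{abstract}

\section{Introduction and main results}

Let $X$ be the average of $n$ independent observations from $\mathcal{N}_p(\theta,I_p)$,
where $p\geq3$. Thus $X\sim\mathcal{N}_p(\theta,vI_p)$ with $v=1/n$. An estimator is judged
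by its quadratic risk $R(\theta,\hat\theta)=\EE_\theta\|\hat\theta(X)-\theta\|^2$.
The minimax estimator $X$, whose risk is $pv$, is dominated by the estimator of James and
Stein (1961), which is in turn dominated by its positive part (Baranchik, 1964):
\[
\JS(X)=\Bigl(1-\frac{(p-2)v}{\|X\|^2}\Bigr)X,\qquad
\JS^+(X)=\max\Bigl(0,1-\frac{(p-2)v}{\|X\|^2}\Bigr)X.
\]

By a \emph{prior} we mean any non-zero Borel measure $\pi$ on $\mathbb{R}^p$. Let $k_v$ be
the density of $\mathcal{N}_p(0,vI_p)$. When the marginal $m_v=k_v*\pi$ is finite
everywhere, the generalized Bayes estimator is
\[
\hat\theta_\pi(X)=X+v\nabla\log m_v(X).
\]
We say that $\pi$ \emph{dominates} $\hat\theta$ at sample size $n$ if $m_v$ is finite and
$R(\theta,\hat\theta_\pi)\leq R(\theta,\hat\theta)$ for all $\theta$. Strict inequality is
not required. Kubokawa (1991) proved that the prior of Stein (1974),
\[
\pi_\St(\rd\theta)=\|\theta\|^{2-p}\rd\theta,
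\]
dominates $\JS$. Since $\pi_\St$ is homogeneous, this holds at every sample size. Its
estimator $\hat\theta_\St$ is admissible, but gains nothing at the origin:
\begin{equation}\label{origin}
R(0,\hat\theta_\St)=R(0,\JS)=2v>R(0,\JS^+).
\end{equation}
See Maruyama (2007), who noted that $\hat\theta_\St$ was the only admissible improvement on
$\JS$ then known, and asked for one that is strictly better at the origin. Stein had
suggested adding a point mass at $0$ to $\pi_\St$, but Maruyama and Strawderman (2005) showed
that this destroys the domination. Shao and Strawderman (1994) found explicit improvements on
$\JS^+$, which are not generalized Bayes. For each fixed $n$ and $p$, the complete class
theorem of Brown (1971) guarantees that some prior dominates $\JS^+$.

For $v=1$ and $\hat\theta_\phi(X)=\{1-\phi(\|X\|^2)/\|X\|^2\}X$, sufficient conditions for
dominating $\JS$ are available. Let $\phi_\St$ correspond to $\hat\theta_\St$, and consider
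\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{a1} $\phi\geq0$, $\phi'\geq0$ and $\lim_{w\to\infty}\phi(w)=p-2$,
\item\label{a2} $\phi\geq\phi_\St$,
\item\label{a3} $\Phi(w)=w\phi'(w)/\{p-2-\phi(w)\}^2$ is non-decreasing,
\item\label{a4} $R(0,\hat\theta_\phi)\leq R(0,\JS)$.
\end{enumerate}
Kubokawa (1994) proved that \{\ref{a1} \& \ref{a2}\} is sufficient. Maruyama and Takemura
(2025) proved that \{\ref{a1} \& \ref{a3} \& \ref{a4}\} is sufficient, and studied when one
construction works in all dimensions; see also Maruyama and Takemura (2026). Their examples
are inadmissible, and they asked for admissible generalized Bayes estimators that meet their
conditions.

A prior describes $\theta$, so it should not change with the number of observations or with
the number of coordinates that happen to be observed. We therefore ask which \emph{fixed}
priors keep dominating $\JS$ as $n$ or $p$ varies. Our main result is that there is only one.

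\begin{theorem}\label{thm:n}
Let $p\geq3$. A prior on $\mathbb{R}^p$ dominates $\JS$ at infinitely many sample sizes if and
only if it is a positive multiple of $\pi_\St$.
\end{theorem}

To let the dimension vary, we use the hierarchical priors
\begin{equation}\label{hier}
\theta\mid g\sim\mathcal{N}_p(0,gI_p),\qquad g\sim\Pi,
\end{equation}
where the \emph{hyperprior} $\Pi$ is any non-zero Borel measure on $[0,\infty)$. Among
probability laws for an infinite sequence, these are exactly the ones whose
finite-dimensional marginals are all spherically symmetric (Schoenberg, 1938). The flat
hyperprior $\rd g$ gives a multiple of $\pi_\St$ in every dimension.

\begin{theorem}\label{thm:p}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item A hyperprior dominates $\JS$ at infinitely many pairs $(n,p)$ if and only if it is a
positive multiple of $\rd g$.
\item For every $p\geq3$ and $\gamma>0$ there is a constant $K$ with the following property.
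If a hyperprior dominates $\JS$ at a single pair $(n',p')$ with $n'\geq n$ and
$n'p'\geq Kn$, then its risk at the origin for the pair $(n,p)$ is at least $(2-\gamma)/n$.
\end{enumerate}
\end{theorem}

Since $\JS^+$ dominates $\JS$, the two theorems and \eqref{origin} give a negative answer to
the fixed-prior form of the problem of improving on $\JS^+$.

\begin{corollary}\label{cor}
No prior dominates $\JS^+$ at infinitely many sample sizes. Moreover, there is a constant
$K_p$ such that a hyperprior which dominates $\JS^+$ at $(n,p)$ fails to dominate even $\JS$
at every $(n',p')$ with $n'\geq n$ and $n'p'\geq K_pn$.
\end{corollary}

The words ``infinitely many'' cannot be replaced by any finite number. For $\ep>0$, let
\[
\Pi_\ep(\rd g)=2\ep\,\delta_0(\rd g)+\mathbf{1}(g>\ep)\,\rd g,
\]
where $\delta_0$ is the unit mass at $0$.

\begin{theorem}\label{thm:ex}
If $n\ep\sqrt p\leq1/40$, the generalized Bayes estimator under $\Pi_\ep$ is admissible and
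dominates $\JS$. After rescaling to $v=1$ it satisfies \{\ref{a1} \& \ref{a3} \& \ref{a4}\},
and its risk at the origin is at most $(2-n\ep\sqrt p/2000)v$. If $n\ep\sqrt p\geq10$, it
does not dominate $\JS$.
\end{theorem}

Thus the question of Maruyama and Takemura (2025) has a solution other than Stein's prior on
every finite range of dimensions. On an infinite range, no hyperprior but the flat one
dominates $\JS$, whatever sufficient condition is used.

For a smooth positive prior density, Theorem \ref{thm:n} is what second-order asymptotics
would predict. The risk is then approximately $pv+4v^2\Delta\sqrt\pi/\sqrt\pi$ (Levit, 1985;
see also Komaki, 2006), and $\JS$ cannot be improved at the level of the corresponding
differential inequality (Brown, 1988). This reasoning says nothing about singular priors or
about growing dimension. We use instead an exact inequality whose constants do not depend on
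$n$ or $p$. It is obtained by averaging the risk over centered normal priors, a device of
Efron and Morris (1973), and it is a necessary counterpart of the condition on $\Phi$ in
Maruyama and Takemura (2025).

Section \ref{sec:n} derives this inequality and proves Theorem \ref{thm:n}. Section
\ref{sec:p} proves Theorem \ref{thm:p}. Section \ref{sec:ex} gives examples and proves
Theorem \ref{thm:ex}. Section \ref{sec:cr} lists what remains open.

\section{Proof of Theorem \ref{thm:n}}\label{sec:n}

Put $q=p-2$ and let $Z\sim\mathcal{N}_p(0,I_p)$. In this section $C$ denotes constants that
depend only on $p$. Until the final proof, $v$ is any positive real number, $\pi$ dominates
$\JS$ at variance $v$, and $\ell=\log m_v$.

The first lemma uses only that $R(\theta,\hat\theta_\pi)\leq pv$. That bounded risk forces
$\nabla\ell$ to be bounded goes back to Brown (1971).

\begin{lemma}\label{lem:reg}
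All derivatives of $\ell$ of positive order are bounded. For $x,y\in\mathbb{R}^p$ and
$\tau\geq v$,
\begin{align}
(k_\tau*\|\nabla\ell\|^2)(x)&\leq4p/\tau,\label{grad}\\
m_v(y)&\leq C\,(1+\|x-y\|^2/v)^p\,m_v(x).\label{harnack}
\end{align}
\end{lemma}

\begin{proof}
The map $\hat\theta_\pi$ is the gradient of the convex function $v\ell(x)+\|x\|^2/2$. Hence
\[
Z^\top\{\hat\theta_\pi(x)-x\}\leq Z^\top\{\hat\theta_\pi(x+\sqrt vZ)-x\}.
\]
Take positive parts and expectations. Since $R(x,\hat\theta_\pi)\leq pv$, the Cauchy--Schwarz
inequality gives $\|\nabla\ell\|\leq C/\sqrt v$. The function $m_v$ is entire, with
$|m_v(x+iy)|\leq e^{\|y\|^2/(2v)}m_v(x)$. Cauchy's estimates then bound the higher
derivatives of $\ell$. Stein's identity therefore applies:
\begin{equation}\label{stein}
R(\theta,\hat\theta_\pi)=pv+v^2\,\{k_v*(2\Delta\ell+\|\nabla\ell\|^2)\}(\theta).
\end{equation}

Let $A=k_\tau*\Delta\ell$ and $B=k_\tau*\|\nabla\ell\|^2$. Convolving \eqref{stein} with
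$k_{\tau-v}$ gives $2A+B\leq0$. Also
$A(x)=\tau^{-1/2}\EE[Z^\top\nabla\ell(x+\sqrt\tau Z)]$, so $A^2\leq pB/\tau$. Hence
$B\leq4p/\tau$, which is \eqref{grad}, and $-2p/\tau\leq A\leq0$. Thus
$\ell_\tau=k_\tau*\ell$ satisfies
\[
-p/\tau\leq\partial_\tau\ell_\tau\leq0,\qquad \|\nabla\ell_\tau\|^2\leq4p/\tau,\qquad
|\ell_v-\ell|\leq C.
\]
For $\tau=v+\|x-y\|^2$ these bounds give $\ell(y)\leq\ell_\tau(y)+p\log(\tau/v)+C$,
$\ell_\tau(y)\leq\ell_\tau(x)+C$ and $\ell_\tau(x)\leq\ell(x)+C$. Adding them gives
\eqref{harnack}.
\end{proof}

We compare $m_v$ with $\|x\|^{-q}$, the pseudo-marginal of $\JS$. Let
\[
\eta_v(x)=\log\{\|x\|^qm_v(x)\},
\]
and let $\bar\eta_v(w)$ be its mean over the sphere $\|x\|^2=w$. Put
$\psi(w)=2w\bar\eta_v'(w)$, the spherical mean of $x^\top\nabla\eta_v(x)$. For a spherically
symmetric prior and $v=1$, this is $p-2-\phi(w)$.

Let $Q_s$ be the spherically symmetric probability measure under which
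$\|x\|^2\sim e^s\chi^2_q$. Its density is $qe^s\|x\|^{-2}k_{e^s}(x)$. Since
$\EE\|Z\|^{-8/3}<\infty$, H\"older's inequality gives, for $T\geq0$,
\begin{equation}\label{holder}
\int T\,\rd Q_s\leq C\Bigl(\int T^4k_{e^s}\,\rd x\Bigr)^{1/4}.
\end{equation}
Define
\[
H_v(s)=\int\eta_v\,\rd Q_s,\qquad D_v(s)=\int\|x\|^2\|\nabla\eta_v\|^2\,\rd Q_s.
\]

\begin{lemma}\label{lem:key}
The function $H_v$ is concave on $[\log v,\infty)$. For $s>\log v$,
\begin{equation}\label{key}
0\leq H_v'(s)\leq\frac2{s-\log v},\qquad
\int_s^\infty D_v(t)\,\rd t\leq\frac{16}{s-\log v}.
\end{equation}
\end{lemma}

\begin{proof}
Since $R(\theta,\JS)=pv-v^2q^2\EE_\theta\|X\|^{-2}$, \eqref{stein} gives
\[
0\geq\frac{R(\theta,\hat\theta_\pi)-R(\theta,\JS)}{v^2}
=\EE_\theta\Bigl[2\Delta\ell-2q\frac{X^\top\nabla\ell}{\|X\|^2}+\|\nabla\eta_v\|^2\Bigr].
\]
Let $\bar\ell(r)$ be the mean of $\ell$ over $\|x\|=r$. The first two terms have spherical
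mean $2(\bar\ell''+\bar\ell'/r)=4\psi'(r^2)$, which is bounded by Lemma \ref{lem:reg}.
Hence, if $\theta$ is uniform on any sphere centered at $0$,
\begin{equation}\label{sphere}
\EE\bigl[4\psi'(\|X\|^2)+\|\nabla\eta_v(X)\|^2\bigr]\leq0.
\end{equation}
By mixing over the radius, \eqref{sphere} also holds for $X\sim\mathcal{N}_p(0,e^sI_p)$ with
$e^s\geq v$. Now
\[
2H_v'(s)=\int\psi(\|x\|^2)\,\rd Q_s=\int x^\top\nabla\eta_v\,\rd Q_s,\qquad
2H_v''(s)=\int\|x\|^2\psi'(\|x\|^2)\,\rd Q_s.
\]
So \eqref{sphere} and the Cauchy--Schwarz inequality give
\begin{equation}\label{riccati}
-8H_v''\geq D_v\geq4(H_v')^2\quad\text{on }[\log v,\infty).
\end{equation}
Hence both $H_v$ and $y=e^{H_v/2}$ are concave there. A positive concave function on this
half-line satisfies $0\leq y'(s)\leq y(s)/(s-\log v)$, which is the first part of
\eqref{key}. The second part follows by integrating \eqref{riccati}.
\end{proof}

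Where $H_v'>0$, \eqref{riccati} says that $1/(2H_v')$ has slope at least $1/4$. Since $2H_v'$
is an average of $p-2-\phi$, this is an averaged form of $\Phi\geq1/4$.

Write $H_v(\infty)\in(-\infty,\infty]$ for the limit of $H_v$. Let $G$ be the distribution
function of $\chi^2_q$. Because $\pi_\St$ is a multiple of $\int_0^\infty k_g\,\rd g$,
\begin{equation}\label{G}
\|x\|^q(k_v*\pi_\St)(x)=G(\|x\|^2/v).
\end{equation}
The next result shows that mass added to Stein's prior must be visible at infinity.

\begin{proposition}\label{prop:add}
If $\pi\geq c\pi_\St$ and $H_v(\infty)\leq\log c$ for some $c>0$, then $\pi=c\pi_\St$.
\end{proposition}

\begin{proof}
We may take $c=1$. Let $Y\sim\mathcal{N}_q(\mu,vI_q)$ with $\mu=(r,0,\dots,0)^\top$, and put
\[
F(r)=\EE\,\bar\eta_v(\|Y\|^2),\qquad\Psi(r^2)=\EE\,\psi(\|Y\|^2).
\]
We first show that $F\leq0$. Let $f_q(w;\lambda)$ be the density of $\|Y\|^2$ when
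$r^2=\lambda$. The Poisson mixture representation gives
$\partial_\lambda f_q=-\partial_wf_{q+2}$. Since $q+2=p$, integration by parts and
\eqref{sphere} give
\[
\Psi'(\lambda)=\int_0^\infty\psi'(w)f_p(w;\lambda)\,\rd w\leq0.
\]
Also $\EE\,\Psi((e^s-v)\chi^2_q)=2H_v'(s)\geq0$. Letting $s\to\infty$ shows that
$\Psi(\infty)\geq0$, so $\Psi\geq0$ everywhere.

Next, differentiate $\EE\,\bar\eta_v(\|tY\|^2)$ at $t=1$. Since
$tY\sim\mathcal{N}_q(t\mu,t^2vI_q)$, the heat equation gives
\[
\Psi(r^2)=rF'(r)+v\Bigl\{F''(r)+\frac{q-1}rF'(r)\Bigr\}.
\]
Thus $r^{q-1}e^{r^2/(2v)}F'(r)$ is non-decreasing. It vanishes at $r=0$, so $F$ is
non-decreasing. As $H_v(s)=\EE F(\{(e^s-v)\chi^2_q\}^{1/2})$, monotone convergence gives
\begin{equation}\label{Fneg}
F(r)\leq F(\infty)=H_v(\infty)\leq0\quad\text{for all }r\geq0.
\end{equation}

Suppose that $\nu=\pi-\pi_\St$ is not zero. Since $\cosh\geq1$, there is $b>0$ such that
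\[
(k_v*\nu)(x)+(k_v*\nu)(-x)\geq be^{-\|x\|^2/(2v)}.
\]
By \eqref{G}, for $\|x\|^2=w$,
\[
e^{\eta_v(x)+\eta_v(-x)}\geq G(w/v)^2+G(w/v)\,bw^{q/2}e^{-w/(2v)}.
\]
But $1-G(w/v)=O(w^{q/2-1}e^{-w/(2v)})$. Hence there is $r_0$ such that $\bar\eta_v(w)>0$ for
all $w>r_0^2$. Now write
\[
e^{r^2/(2v)}F(r)=\EE_{\mu=0}\bigl[\bar\eta_v(\|Y\|^2)e^{rY_1/v}\bigr].
\]
As $r\to\infty$, the negative contribution is $O(e^{rr_0/v})$. The event $Y_1>r_0+1$
contributes at least a positive multiple of $e^{r(r_0+1)/v}$. So $F(r)>0$ for large $r$,
contradicting \eqref{Fneg}.
\end{proof}

The last lemma compares two sample sizes far from the origin. It is essential that the error
is only polynomial in their ratio.

\begin{lemma}\label{lem:far}
Suppose that $\pi$ also dominates $\JS$ at a variance $u>v$. Then, for $s\geq\log v$,
\[
H_u(s)\leq H_v(s)+C(u/v)^p(ue^{-s})^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $B(x,z)=\ell(x+\sqrt{u-v}\,z)-\ell(x)$ and $T(x)=\EE(e^{B(x,Z)}-1)_+$. Since
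$m_u=k_{u-v}*m_v$,
\[
\eta_u(x)-\eta_v(x)=\log\EE e^{B(x,Z)}\leq T(x).
\]
By \eqref{harnack}, $e^{B(x,z)}\leq C(u/v)^p(1+\|z\|^2)^p$. In particular
$T\leq C(u/v)^p$. Writing $B$ as the integral of $\nabla\ell$ along a segment and using
\eqref{grad}, we have
\[
\int B(x,z)^2k_{e^s}(x)\,\rd x\leq4p\,ue^{-s}\|z\|^2.
\]
As $(e^B-1)_+\leq|B|e^B$, it follows that
$\int T^2k_{e^s}\,\rd x\leq C(u/v)^{2p}ue^{-s}$. Hence
$\int T^4k_{e^s}\,\rd x\leq C(u/v)^{4p}ue^{-s}$, and \eqref{holder} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:n}]
Sufficiency is the theorem of Kubokawa (1991). For necessity, let $v=1/n$ tend to $0$ through
the values at which $\pi$ dominates $\JS$, and put $L=\log n$. Fix one such value $u$. Let
$f$ be the density of the absolutely continuous part of $\pi$. By the differentiation theorem
for measures, $m_v\to f<\infty$ almost everywhere.

\emph{Step 1: $f(x)=c\|x\|^{-q}$ for some $c\geq0$.}
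Let $\Omega=\{1/R<\|x\|<R\}$ with $R>1$. For $0\leq s\leq1$ the density of $Q_s$ is bounded
below on $\Omega$. By \eqref{key},
\[
\int_\Omega\|\nabla\eta_v\|^2\,\rd x=O(1/L).
\]
By the Poincar\'e inequality there are constants $c_v$ with $\eta_v-c_v\to0$ in
$L^2(\Omega)$, and hence almost everywhere along a subsequence. Since
$e^{\eta_v}\to\|x\|^qf$, this limit is almost everywhere constant on $\Omega$. As $R$ is
arbitrary, the claim follows. In particular $\pi\geq c\pi_\St$.

\emph{Step 2: $\limsup H_v(0)\leq\log c$, where $\log0=-\infty$.}
By \eqref{harnack}, $m_u$ grows at most polynomially, so $m_3(0)<\infty$. Hence
\[
\int e^{\eta_v}k_1\,\rd x\leq C\int m_vk_2\,\rd x\leq Cm_3(0).
\]
By \eqref{holder}, $\int e^{\eta_v/4}\,\rd Q_0$ is bounded. Thus $e^{\eta_v/8}$ is uniformly
integrable under $Q_0$, and Jensen's inequality gives
\[
e^{H_v(0)/8}\leq\int e^{\eta_v/8}\,\rd Q_0\to c^{1/8}.
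\]

\emph{Step 3: $c>0$ and $H_u(\infty)\leq\log c$.}
Apply Lemma \ref{lem:far} with $s=5pL$. The error is $O(v^{p/4})$, so
\begin{equation}\label{far}
-\infty<H_u(\infty)\leq\liminf H_v(5pL).
\end{equation}
By \eqref{key}, $H_v(5pL)\leq H_v(0)+10p$. If $c=0$, this tends to $-\infty$ by Step 2,
contradicting \eqref{far}. So $c>0$. Since $\pi\geq c\pi_\St$, \eqref{G} and monotone
convergence give
\[
H_v(-L/2)\geq\log c+\EE\log G(e^{L/2}\chi^2_q)\to\log c.
\]
Since $H_v$ is concave on $[-L,\infty)$,
\[
H_v(5pL)\leq(1+10p)H_v(0)-10p\,H_v(-L/2).
\]
The upper limit of the right side is at most $\log c$. By \eqref{far},
$H_u(\infty)\leq\log c$.

Proposition \ref{prop:add}, applied at variance $u$, now gives $\pi=c\pi_\St$.
\end{proof}

\section{Uniformity in sample size and dimension}\label{sec:p}

The constants in Lemma \ref{lem:key} do not depend on $p$, which allows us to let the
dimension grow. Suppose that the hyperprior $\Pi$ dominates $\JS$ at variance $v$ in dimension
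$p$. Put $a=q/2\geq1/2$. The variable $\xi=\log(\chi^2_q/q)$ has density
\[
\rho(y)=\frac{a^a}{\Gamma(a)}\exp(ay-ae^y),
\]
which is log-concave with mode $0$. Stirling's formula and log-concavity give
\begin{equation}\label{rho}
\rho(0)\geq\frac{\sqrt a}3,\qquad
\rho(y+y')\leq\frac{\rho(y)\rho(y')}{\rho(0)}\quad\text{if }yy'\geq0.
\end{equation}
Define $\zeta$ by
\begin{equation}\label{zeta}
e^{\zeta(s)}=\int\rho(s-\log(v+g))\,\frac{\Pi(\rd g)}{v+g}.
\end{equation}
Then $e^{\zeta(\log t)}$ is the marginal density of $\|X\|^2/q$ at $t$, and $\zeta(s)$ differs
from $\bar\eta_v(qe^s)$ by a constant. Therefore \eqref{key} holds for
\[
H(s)=\EE\,\zeta(s+\xi),\qquad D(s)=4\,\EE\,\zeta'(s+\xi)^2.
\]

\begin{lemma}\label{lem:zeta}
We have $\zeta\leq H+1$. For $s>\log v$,
\[
\int_s^\infty\{\zeta(t)-H(t)\}^2\,\rd t\leq\frac{36}{a(s-\log v)}.
\]
\end{lemma}

\begin{proof}
As a function of $e^s$, $\zeta(s)-as$ is the logarithm of a Laplace transform, and hence
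convex. Since $\EE e^\xi=1$ and $\EE\xi=\Gamma'(a)/\Gamma(a)-\log a\geq-1/a$, Jensen's
inequality gives $H\geq\zeta-1$. Next,
\[
H(s)-\zeta(s)=\int_0^\infty\zeta'(s+y)\Pr(\xi>y)\,\rd y
-\int_{-\infty}^0\zeta'(s+y)\Pr(\xi\leq y)\,\rd y.
\]
By \eqref{rho}, each of the two probabilities is at most $3\rho(y)/\sqrt a$. Hence
$(H-\zeta)^2\leq9D/(4a)$, and \eqref{key} applies.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $\Pi_j$ dominate $\JS$ at variance $v_j\leq1$ in dimension $p_j$, where
$p_j/v_j\to\infty$. After passing to a subsequence and multiplying each $\Pi_j$ by a positive
constant, we have
\begin{equation}\label{growth}
\Pi_j([0,g])\leq C(1+g)^{5/4}
\end{equation}
with an absolute constant $C$, and $\Pi_j$ converges vaguely on $[0,\infty)$ to a measure with
a positive non-decreasing density.
\end{proposition}

\begin{proof}
We use the subscript $j$ for the objects defined above. We may assume that $v_j\to v_*$, and
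that either $p_j\to\infty$, or $p_j$ is constant and $v_*=0$. Normalize $\Pi_j$ so that
$H_j(1)=0$.

By \eqref{key}, a subsequence of $H_j$ converges locally uniformly on $(\log v_*,\infty)$ to a
finite non-decreasing function $H_*$, and $H_*=0$ if $v_*=0$. In both cases the bound in Lemma
\ref{lem:zeta} tends to $0$. So, along a further subsequence, $\zeta_j\to H_*$ almost
everywhere on this interval.

For $s\geq\log v_j$, \eqref{key} and Lemma \ref{lem:zeta} give
\begin{equation}\label{dom}
e^{\zeta_j(s)}\leq e\max(1,s)^2.
\end{equation}
For $s<\log v_j$, \eqref{rho} and \eqref{zeta} give
\[
e^{\zeta_j(s)}\leq e^{\zeta_j(\log v_j)}\rho_j(s-\log v_j)/\rho_j(0).
\]
Thus \eqref{dom} holds for all $s$. If $v_*>0$, then $p_j\to\infty$, and the last display
also shows that $e^{\zeta_j(s)}\to0$ for $s<\log v_*$.

Let $Y_j=\chi^2_{p_j}/(p_j-2)$. For bounded measurable $\omega$ with bounded support,
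\begin{equation}\label{test}
\int\EE\,\omega((v_j+g)Y_j)\,\Pi_j(\rd g)=\int_0^\infty\omega(t)e^{\zeta_j(\log t)}\,\rd t.
\end{equation}
Markov's inequality gives $\Pr(Y_j\leq6)\geq1/2$. Taking $\omega$ to be the indicator of an
interval $[0,t]$ and using \eqref{dom}, we obtain \eqref{growth}. We may therefore assume
that $\Pi_j$ converges vaguely to some $\Pi_*$.

Now let $\omega$ be continuous with compact support in $[0,\infty)$. Let $Y$ be the limit in
law of $Y_j$. The integrand on the left of \eqref{test} converges locally uniformly in $g$. It
is also $O(g^{-3/2})$ uniformly in $j$, because Chernoff's bound gives
$\Pr(Y_j\leq y)\leq(ey)^{3/2}$. By \eqref{growth} and \eqref{dom} we can pass to the limit:
\[
\int\EE\,\omega((v_*+g)Y)\,\Pi_*(\rd g)=\int_{v_*}^\infty\omega(t)e^{H_*(\log t)}\,\rd t.
\]
If $p_j\to\infty$, then $Y=1$, and $\Pi_*$ has density $\exp H_*(\log(v_*+g))$. If $p_j$ is
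constant, the right side is $\int_0^\infty\omega\,\rd t$, so $\Pi_*$ has no atom at $0$. The
flat hyperprior satisfies the same equation, since $\EE Y^{-1}=1$. Uniqueness of Laplace
transforms then gives $\Pi_*(\rd g)=\rd g$.
\end{proof}

It remains to use dominance at the origin, which is condition \ref{a4}.

\begin{proof}[Proof of Theorem \ref{thm:p}]
Under \eqref{hier} the estimator is $b(X)X$, where $b(X)$ is the posterior mean of $g/(v+g)$.
Suppose that $\Pi$ has a positive non-decreasing density $f$. Let $\EE_\St$ denote posterior
expectation under the flat hyperprior. The covariance inequality gives
\[
b(X)=\frac{\EE_\St[f(g)\,g/(v+g)]}{\EE_\St[f(g)]}\geq\EE_\St\Bigl[\frac g{v+g}\Bigr]>0,
\]
and the first inequality is strict unless $f$ is constant. By \eqref{origin},
\begin{equation}\label{two}
\text{the risk at the origin is at least $2v$, with equality only if $f$ is constant.}
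\end{equation}

(i) Sufficiency is again the theorem of Kubokawa (1991). An infinite set of pairs contains a
sequence with $n_jp_j\to\infty$. Proposition \ref{prop:limit}, with $\Pi_j=\Pi$ for all $j$,
shows that $\Pi$ has a positive non-decreasing density. Domination at any one pair, together
with \eqref{two}, shows that this density is constant.

(ii) By rescaling, we may take the variance to be $1$ at $(n,p)$ and $n/n'$ at $(n',p')$. The
marginal at $(n,p)$ is finite by the argument that gave \eqref{growth}. If no $K$ exists,
there is a sequence $\Pi_j$ as in Proposition \ref{prop:limit} whose risks at the origin, for
variance $1$ and dimension $p$, are less than $2-\gamma$. The integrands defining $b(x)$ are
continuous in $g$ and are $O(g^{-3/2})$. By \eqref{growth}, the estimators converge pointwise
to the estimator under the limiting hyperprior. By Fatou's lemma its risk at the origin is at
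most $2-\gamma$, which contradicts \eqref{two}.
\end{proof}

\section{Examples}\label{sec:ex}

The first example extends the result of Maruyama and Strawderman (2005) from a point mass at
the origin to an arbitrary finite measure.

\begin{proposition}\label{prop:finite}
If $\nu$ is a non-zero finite measure, then $\pi_\St+\nu$ does not dominate $\JS$ at any
sample size.
\end{proposition}

\begin{proof}
Suppose that it does. By \eqref{G}, $\eta_v\leq\|x\|^q(k_v*\nu)$. Since
$\|x\|^{q-1}k_\tau(x)\leq C\tau^{-3/2}$,
\[
H_v(s)\leq Ce^{-s/2}\int\|x\|^{-1}(k_v*\nu)(x)\,\rd x\to0\quad\text{as }s\to\infty.
\]
Proposition \ref{prop:add} gives $\nu=0$, a contradiction.
\end{proof}

The hyperprior $\Pi_\ep$ escapes this obstruction because it removes mass from $(0,\ep]$.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Rescaling $X$ by $\sqrt n$ replaces $\Pi_\ep$ by a multiple of $\Pi_{n\ep}$, so we may take
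$n=1$. Put $\alpha=\ep\sqrt a$, and note that $p/6\leq a\leq p/2$.

Suppose first that $\Pi_\ep$ dominates $\JS$. By \eqref{zeta},
$2\ep\rho\leq e^\zeta\leq1+2\ep\rho$. The upper bound gives $H(\infty)\leq0$. By \eqref{rho},
Lemma \ref{lem:zeta} and the monotonicity of $H$,
\[
2\alpha/3\leq e^{\zeta(0)}\leq e^{1+H(0)}\leq e.
\]
Hence $\ep\sqrt p\leq3e\sqrt6/2<10$, which proves the last assertion.

From now on let $\ep\sqrt p\leq1/40$, so that $\alpha<1/56$ and $\ep<0.015$. With
$z=\|X\|^2/2$, the estimator is $b(z)X$, where $b=M'/M\in(0,1)$ and
\[
M(z)=2\ep+\int_\ep^\infty(1+g)^{-a-1}e^{zg/(1+g)}\,\rd g.
\]
The function $M$ is positive, increasing and log-convex. Integration by parts gives
\begin{equation}\label{N}
zM'(z)=(z-a)M(z)+N(z),\qquad N(z)=(1+\ep)^{-a}e^{z\ep/(1+\ep)}-2\ep(z-a).
\end{equation}
Thus $p-2-\phi(2z)=2N(z)/M(z)$. Let $M_0$ be the function $M$ for $\ep=0$, which corresponds
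to $\hat\theta_\St$. We have $M_0(a)=\int_0^\infty\exp\{-a(t-1+e^{-t})\}\,\rd t$. From
$t-1+e^{-t}\leq t^2/2$ and $M_0(a)\leq1/\rho(0)$,
\begin{equation}\label{M0}
1/\sqrt a\leq M_0(a)\leq3/\sqrt a.
\end{equation}

\emph{Conditions \ref{a1} and \ref{a3}.}
Since $\Phi(2z)=(z/2)(M/N)'(z)$, it suffices to show that $M/N$ is positive, strictly
increasing and convex. Put $y=\ep(z-a)$ and $\kappa=1/(1+\ep)$. Then $N=J-2y$, where
\[
J=Ae^{\kappa y},\qquad A=\kappa^ae^{a\ep\kappa}\in[e^{-\alpha^2/2},1].
\]

For $z\leq a$ we have $N>0$, $N'\leq-\ep$ and
\[
NN''=\ep^2\kappa^2(J^2+2|y|J)\leq\ep^2(1+2/e)<2(N')^2.
\]
So $1/N$ is positive, increasing and convex there, and the same is true of $M/N$.

For $z\geq a$ we have $J\geq eA\kappa y\geq5y/2$, so $N\geq J/5$. Hence $\beta=N'/N$ satisfies
$\beta\leq5\ep$ and $\beta'\leq5\ep^2$. Also $M(a)\leq M_0(a)+2\ep\leq4/\sqrt a$, so by
\eqref{N},
\[
b(z)\geq b(a)=\frac A{aM(a)}\geq\frac1{5\sqrt a}\geq8\ep.
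\]
It follows that
\[
\frac{(M/N)'}{M/N}=b-\beta\geq3\ep,\qquad
\frac{(M/N)''}{M/N}=(b-\beta)^2+b'-\beta'\geq4\ep^2.
\]

\emph{Condition \ref{a4}.}
Let $U$ have the gamma distribution with shape $a$ and scale $1$. Put $T(z)=zM'(z)/M(z)$ and
$T_0(z)=zM_0'(z)/M_0(z)$. The risk at the origin is $(2/a)\EE\,T(U)^2$, and
$(2/a)\EE\,T_0(U)^2=2$ by \eqref{origin}. We have $M'\leq M_0'$. Since
$\log(1+g)\geq g/(1+g)$, we also have
\[
M(z)\geq M_0(z)+2\ep-\int_0^\ep e^{g(z-a)_+}\,\rd g.
\]
Together with \eqref{M0}, this gives
\[
T\leq(1-\alpha/4)T_0\quad\text{on }[0,a],\qquad
T\leq T_0\quad\text{on }[a,a+1/\ep].
\]
For $z>a+1/\ep$, \eqref{N} and the monotonicity of $N/M$ give
\[
T(z)\leq z-a+N(a)/M(a)\leq z-a+\sqrt a\leq2(z-a).
\]
With $V=(U-a)/\sqrt a$, the improvement at the origin is therefore at least
\begin{equation}\label{gain}
\frac\alpha{2a}\,\EE[T_0(U)^2;\,U\leq a]-8\,\EE[V^2;\,V>1/\alpha].
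\end{equation}

For $a-\sqrt a/3\leq z\leq a$ we have $T_0(z)=z-a+1/M_0(z)\geq z-a+\sqrt a/3$. On this
interval $a\log^2(z/a)\leq0.4$, so the density of $U$ satisfies
\[
\frac{\rho(\log(z/a))}z\geq\frac{\rho(0)e^{-0.2}}a\geq\frac1{4\sqrt a}.
\]
Hence $\EE[T_0(U)^2;U\leq a]\geq a/324$, and the first term of \eqref{gain} is at least
$\alpha/648$. For $t=1/(2\sqrt a)\leq1/\sqrt2$,
\[
\EE e^{V/2}=e^{-at}(1-t)^{-a}\leq\exp\frac{at^2}{2(1-t)}<2.
\]
So the subtracted term is at most $16\alpha^{-2}e^{-1/(2\alpha)}<10^{-5}\alpha$. Thus
\eqref{gain} exceeds $\alpha/700>\ep\sqrt p/2000$.

Domination now follows from Theorem 1.1 of Maruyama and Takemura (2025), the sufficiency of
\{\ref{a1} \& \ref{a3} \& \ref{a4}\}. By Brown (1971), a spherically symmetric generalized
Bayes estimator with bounded risk is admissible if its marginal $m(r)$ at radius $r$ satisfies
$\int_1^\infty\{r^{p-1}m(r)\}^{-1}\rd r=\infty$. This holds here because $m(r)=O(r^{2-p})$.
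\end{proof}

Since $N(z)\to\infty$ and $M\leq M_0+2\ep$, we have $\phi(w)<\phi_\St(w)$ for large $w$. So
these estimators violate \ref{a2} and lie outside the class of Kubokawa (1994).

\section{Concluding remarks}\label{sec:cr}

Domination of the James--Stein estimator singles out Stein's prior as soon as it is required
at infinitely many sample sizes. Every other prior is worse than $\JS$ at some $\theta$ for
all sufficiently large $n$. In particular, a Bayes improvement on $\JS^+$ that is val
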